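# One Control Envelope for All Parameters: Uniform Completeness for Robust Hybrid Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic control envelope describes the correct decisions in a hybrid game for all values of its parameters at once. Existing methods for general games rely on heuristics with no guarantee of success. This paper shows that symbolic synthesis can be made complete up to a relative tolerance, uniformly in the parameters. Given a polynomial game of differential game logic (dGL) and a tolerance $\delta>0$, we compute one inductive subvalue map whose subvalues are quantifier-free formulas in the state and the parameters. The map is sound for the exact game. For every real parameter value and every bounded box of states, it contains the maximal envelope of a disturbed game on that box. In the disturbed game, each variable is read with an error of $\delta$ times its range and evolves with an error of $\delta$ times its own top speed. Each iteration of a controller loop also allows an arbitrarily small drift. Loops of both players may be nested, and neither the parameters nor the ratios between time scales are bounded. The proof bounds the size of the required invariants and variants independently of these ratios. The theorem fails if assignments are exact or if flow errors are proportional to the current speed.

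## 1 Introduction

Models of embedded controllers contain constants that are unknown at design time, such as braking power, track length and latency. Symbolic synthesis keeps them as parameters and produces one answer for all of their values. This is its main advantage over numerical synthesis, which solves one instance at a time.

Kabra, Laurent, Mitsch and Platzer [12] give a framework for symbolic synthesis in all of dGL. They represent a control envelope by an *inductive subvalue map*, which assigns a formula to every subgame. A maximal map exists, but membership in its subvalues is undecidable. Their algorithm therefore looks for maps with quantifier-free subvalues, and it delegates loops and difficult differential equations to invariant generators. This leaves open whether a good quantifier-free map exists at all, and whether some generator always finds it.

Undecidability forces a robustness assumption on any positive answer. Robust completeness theorems are known for individual systems on bounded domains [6, 15, 19], but they do not settle the parametric question. Their certificates are built at a resolution that depends on the system. Once parameters are unbounded, the ratios between time scales are unbounded too. An error that is small for a fast variable then overwhelms a slow one, and no single resolution serves all instances. A parametric formula, in contrast, describes a set of *bounded* complexity at every parameter value.

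This paper proves that bounded complexity suffices when errors are measured relative to each variable's own range and top speed. It makes the following contributions.

1. It defines a terminating instance of the framework of [12] that is sound for the exact semantics of every polynomial dGL game (Theorem 1).
2. It proves that one run of this algorithm covers the robust envelope for all real parameter values and all boxes simultaneously (Theorem 2). Robustness means tolerating relative errors in readings and flows, and some positive drift per iteration of a controller loop (Section 4).
3. It constructs a semialgebraic thickening of arbitrary winning regions that respects all game constructs and whose size does not depend on the time scales (Sections 6 and 7).
4. It shows that two natural weakenings of the disturbances make the theorem false (Section 8).

The algorithm uses quantifier elimination on very large templates. We make no claim of practical efficiency.

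## 2 Differential Game Logic

We recall what is needed from [12, 16]. A game has state variables $x=(x_1,\dots,x_n)$ and a vector $p$ of real parameters that it never changes. Terms are polynomials in $(x,p)$ with rational coefficients. Tests, domain constraints and the goal $\phi$ belong to $\mathcal P_{\mathbb R}$, the quantifier-free formulas of real arithmetic. Games are generated by

$$
\begin{aligned}
b ::={}& x_j:=e \mid x_j:=* \mid x_j:=\otimes \mid\ ?Q \mid\ !Q \mid \{x'=f\,\&\,Q\} \mid \{x'=f\,\&\,Q\}^d\\
&\mid g;h \mid g\cup h \mid g\cap h \mid g^* \mid g^\times .
\end{aligned}
$$

The first five forms are the *discrete atoms*. A variable not mentioned by an ODE has $f_j=0$. Angel is the controller and Demon is the environment.

For fixed $p$, we identify formulas with subsets of $\mathbb R^n$. Angel's winning region $\langle b\rangle Y$ for a target $Y$ is defined as follows.

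- For $x_j:=e$, it contains $x$ if $x[j\mapsto e(x)]\in Y$. For $x_j:=*$ and $x_j:=\otimes$, it contains $x$ if $x[j\mapsto a]\in Y$ for some real $a$ and for every real $a$, respectively.
- For $?Q$ it is $Q\cap Y$. For $!Q$ it is $Q^c\cup Y$.
- For Angel's ODE, it contains $x$ if some solution from $x$ that lies in $Q$ ends in $Y$. For Demon's ODE, marked $d$, every such solution must end in $Y$.
- Sequencing, $\cup$ and $\cap$ are interpreted by composition, union and intersection.
- $\langle g^*\rangle Y$ is the least solution of $Z=Y\cup\langle g\rangle Z$, and $\langle g^\times\rangle Y$ is the greatest solution of $Z=Y\cap\langle g\rangle Z$.

Fix an overall game $\alpha$ with $|\alpha|$ subgames, counted as occurrences. Each subgame $b$ has a *successor* $b^+$, starting with $\alpha^+=\mathsf{end}$. If $b=g;h$, then $g^+=h$ and $h^+=b^+$. Both branches of a choice $b$ have successor $b^+$. The body of a loop $b$ has successor $b$.

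Let $S$ assign a set to each subgame and to $\mathsf{end}$. The *existential projection* $b{\downarrow}S$ is the game $b$ with an Angel test after each of her decisions. The test requires the subvalue of the subgame to which play proceeds.

**Definition 1 (Inductive subvalue map [12]).** $S$ is *inductive* if the following inclusion holds at each subgame $b$, for every $p$.

| Shape of $b$ | $S(b)$ is contained in |
|---|---|
| discrete atom or ODE | $\langle b\rangle S(b^+)$ |
| $g;h$ | $S(g)$ |
| $g\cup h$ | $S(g)\cup S(h)$ |
| $g\cap h$ | $S(g)\cap S(h)$ |
| $g^\times$ | $S(g)\cap S(b^+)$ |
| $g^*$ | $\langle b{\downarrow}S\rangle S(b^+)$ |

Besides real quantifier elimination, we use two known facts.

**Fact 1** ([12], lemma "Inductive subvalue maps have some strategy"). *If $S$ is inductive for $\alpha$, then $S(\alpha)\subseteq\langle\alpha{\downarrow}S\rangle S(\mathsf{end})\subseteq\langle\alpha\rangle S(\mathsf{end})$.*

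Call $I$ *invariant for $f$ in $Q$* if every solution of $x'=f$ that starts in $I$ and lies in $Q$ also lies in $I$.

**Fact 2** ([14]; see also [8, 18]). *Let $f$ be polynomial and $I,Q\in\mathcal P_{\mathbb R}$, all possibly with parameters. One can compute a formula of real arithmetic in the parameters that holds exactly when $I$ is invariant for $f$ in $Q$.*

## 3 Overview

Consider a one-dimensional relative of the Infinite Track benchmark of [12], with positive parameters $V,T,R$:

$$
\big((u:=V\ \cup\ u:=-V);\ t:=0;\ \{x'=u,\ t'=1\ \&\ t\le T\}^d\big)^\times,
\qquad \phi\equiv |x|\le R .
$$

Angel wins exactly when $|x|\le R$ and $VT\le R$, by always heading toward $0$. The clock crosses its range in time of order $T$, while the position needs time of order $R/V$. The ratio of these times is unbounded. This game is easy to solve by hand. Our task is to obtain a comparable answer for every game, with any number of interacting time scales.

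**Robust envelopes (Section 4).** Restrict $(x,u,t)$ to the box $[-R,R]\times[-V,V]\times[0,2T]$, and let $\delta<1/6$. Demon may now disturb $x'$ by $\delta V$ and $t'$ by $\delta$. He may also distort readings of $x$ by $2\delta R$ and readings of $t$ by $2\delta T$. A round then lasts at most $T(1+2\delta)/(1-\delta)$. Angel still wins from every state of the box with

$$|x|\le(1-2\delta)R\quad\text{and}\quad VT\le(1-6\delta)R .$$

Theorem 2 guarantees that the synthesized formula includes all these states, for all $V,T,R$.

**Synthesis (Section 5).** The algorithm considers all semialgebraic invariants and variants up to a size $N$, with arbitrary real coefficients. It takes the union of those that pass their checks. This is a first-order operation, so it can be done with symbolic parameters. The difficulty is to prove that one $N$ works for all parameter values.

**Thickening (Section 6).** We enlarge each robust winning region $W$ to a semialgebraic set $A_sW$, where $s$ controls the thickness. Each state of $A_sW$ has a nearby *guide* in $W$. During a flow, the guide spends the available disturbance on staying close to the state. The main lemma says that whenever this steering could fail, $W$ contains a better guide.

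**Termination (Section 7).** Steering gradually reduces the thickness $s$. Together with a bounded number of checkpoints in each fixpoint iteration, this gives variants of bounded size for Angel's loops and ODEs.

All proofs are in Appendix A.

## 4 Robust Envelopes

Fix a tolerance $\delta\in(0,1]$, a parameter value $p$, a box $B=\prod_j[l_j,u_j]$ with $l_j<u_j$, and a *tick* $\theta>0$. The *speed* $v_j$ of $x_j$ is the maximum of $|f_j|$ over $B$ and over all ODEs of $\alpha$. It is $0$ if there are none.

- A *reading* of $x$ is a point $\tilde x$ with $|\tilde x_j-x_j|\le\delta(u_j-l_j)$ for all $j$.
- $Q^-$ is the set of states all of whose readings lie in $Q$. $Q^+$ is the set of states with some reading in $Q$.
- A *disturbed trajectory* of $f$ is an absolutely continuous curve $w$ on a compact time interval with $|\dot w_j-f_j(w)|\le\delta v_j$ almost everywhere, for all $j$.
- $Z^\theta$ is the set of states $x$ such that $Z$ contains every $\tilde x$ with $|\tilde x_j-x_j|\le\theta v_j$ for all $j$.

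**Definition 2 (Disturbed game).** Angel's disturbed winning region $[\![b]\!]X$ is defined as follows.

- For $x_j:=e$, it contains $x$ if $x[j\mapsto e(\tilde x)]\in X$ for every reading $\tilde x$ of $x$.
- For $?Q$ it is $Q^-\cap X$. For $!Q$ it is $(Q^+)^c\cup X$.
- Free assignments, sequencing and choices are interpreted as in Section 2.
- For Demon's ODE, it contains $x$ if every disturbed trajectory from $x$ that lies in $Q^+$ also lies in $X\cap B$.
- For Angel's ODE, it is $(X\cap Q^-)\cup\bigcup_\tau W_\tau$. Here $W_\tau$ contains $x\notin X$ if every disturbed trajectory from $x$ that avoids $X$ lies in $B\cap Q^-$ and has duration less than $\tau$.
- For $g^\times$, it is the greatest solution of $Z=B\cap X\cap[\![g]\!]Z$.
- For $g^*$, it is the least solution of $Z=B\cap\big(X\cup[\![g]\!](Z^\theta)\big)$.

**Definition 3 (Robust envelope).** The robust envelope $M=M_{\delta,p,B,\theta}$ is given by $M(\mathsf{end})=\phi^-$ and $M(b)=[\![b]\!]M(b^+)$.

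This is the maximal, model predictive map of [12], formed in the disturbed game. Angel must keep the state in $B$ at loop heads and during flows, and each of her own flows must succeed by some deadline. No dwell time is imposed, and the tick may be as small as she likes.

*Remark.* Parameters are exact, and variables that no ODE moves never drift. A variable that some ODE moves is disturbed in every ODE. Within one equation, effects below $\delta v_j$ are therefore lost in the disturbance. Different equations may have arbitrarily different scales.

## 5 Synthesis with Templates

A set has *format $N$* if it is a union of at most $N$ sets, each defined by at most $N$ strict or weak polynomial inequalities of degree at most $N$. The coefficients may be any reals.

A *variant* of format $N$ is a set $J\subseteq\mathbb R^{n+1}$ of format $N$ whose slices $J_t=\{x:(x,t)\in J\}$ are empty for $t\le0$. Its *support* is $\bigcup_tJ_t$.

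**Definition 4 (Template transformer).** For fixed $p$ and any set $Y$, define $\langle b\rangle_NY$ recursively. Discrete atoms, sequencing and choices are interpreted as in Section 2. The other cases are as follows.

- *Demon's ODE.* Take the union of $Q^c$ and all sets $I\subseteq Y$ of format $N$ that are invariant for $f$ in $Q$.
- *Angel's ODE.* Take the union of $Q\cap Y$ and the supports of all variants $J$ of format $N$ with two properties. The closure of the support is a compact subset of the interior of $Q$, and $J$ is invariant for $x'=f,\ t'=-1$ in $Y^c\times\mathbb R$.
- *Demon's loop $g^\times$.* Take the union of all sets $I$ of format $N$ with $I\subseteq Y\cap\langle g\rangle_NI$.
- *Angel's loop $g^*$.* Take the union of $Y$ and the supports of all variants $J$ of format $N$ with $J_t\subseteq Y\cup\langle g\rangle_NJ_{t-1}$ for all real $t$.

The map $S_N$ is given by $S_N(\mathsf{end})=\phi$ and $S_N(b)=\langle b\rangle_NS_N(b^+)$.

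This is the synthesis algorithm of [12] with a particular invariant generator and a particular simplifier for ODEs. It is given neither a box nor a parameter range.

**Theorem 1 (Sound synthesis).** *For every $N$, the map $S_N$ is an inductive subvalue map for the exact game $\alpha$. Its subvalues are defined by $\mathcal P_{\mathbb R}$ formulas in $(x,p)$ that can be computed from $\alpha$, $\phi$ and $N$.*

**Theorem 2 (Uniform completeness).** *From $n$, $|\alpha|$, the maximal degree of the ODEs and a rational $\delta\in(0,1]$, one can compute a number $N$ with the following property. For every real parameter vector $p$, every box $B$, every tick $\theta>0$ and every subgame $b$,*

$$M_{\delta,p,B,\theta}(b)\ \subseteq\ \{x:(x,p)\models S_N(b)\}.$$

*For fixed $\alpha$, the number $N$ is bounded by a polynomial in $1/\delta$.*

The polynomial bound concerns the templates. The formulas obtained by eliminating their coefficients can be much longer.

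**Corollary 3 (Deciding parametric games up to $\delta$).** *Given $\alpha$, $\phi$, $\delta$ and $\mathit{Init}\in\mathcal P_{\mathbb R}$, a terminating algorithm does one of the following.*

1. *It certifies that $\mathit{Init}\to\langle\alpha\rangle\phi$ is valid, by an inductive subvalue map in $\mathcal P_{\mathbb R}$.*
2. *It returns a real algebraic point $(x,p)\models\mathit{Init}$ from which Angel loses the disturbed game for every box and every tick.*

*Remark.* Exchanging the players gives a Demonic map for $\neg\phi$. The optimality cross-check of [12] compares the two maps. By Theorem 2, a state that neither map covers is won robustly by neither player, on any box.

## 6 Thickening Across Time Scales

Sections 6 and 7 develop the proof of Theorem 2. Throughout, $p$, $B$ and $\theta$ are fixed. Distances are in the maximum norm, and $t_+=\max(t,0)$.

### 6.1 Normalization

Choose $\Lambda\ge1$ such that every polynomial of at most the degree of the ODEs that is bounded by $1$ on $[0,1]^n$ is $\Lambda$-Lipschitz on $[-1,2]^n$. Lagrange interpolation gives a computable $\Lambda$. Put

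$$
\bar s=8+6|\alpha|,\quad D=\bar s+5,\quad L=\Big\lceil\frac{2\Lambda D}{\delta}\Big\rceil,\quad
\eta=\frac{\delta}{64n^24^n},\quad \frac1\kappa=\big\lceil18(4/\eta)^{n+1}\big\rceil .
$$

None of these constants depends on $p$, $B$ or $\theta$.

Translate and rescale each variable so that $B=[0,L]^n$. Formats and all three semantics are preserved by this change of coordinates. Afterwards, points within distance $2D$ are readings of each other. If $z$ and $w$ are within distance $D$ of $B$ and of each other, then every ODE of $\alpha$ satisfies

$$|f_j(z)-f_j(w)|\le\tfrac{\delta}{2}v_j,\qquad |f_j(z)|\le2v_j. \tag{1}$$

Order the variables so that $0<v_1\le\dots\le v_m$ and $v_j=0$ for $j>m$. For $j>m$, the polynomials $f_j$ vanish identically. Put $q_1=1$ and $q_j=v_j/v_{j-1}\ge1$ for $2\le j\le m$. These ratios have no upper bound.

A *cell* is a half-open cube of the grid $\kappa\mathbb Z^n$. The box meets $K=(L/\kappa+1)^n$ cells. Two points *agree* if $\lfloor z_j/\kappa\rfloor=\lfloor w_j/\kappa\rfloor$ for all $j>m$.

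### 6.2 Construction

Let $T_s(t)=\operatorname{sign}(t)\,(|t|-s)_+$. Take a thickness $s\in[1,\bar s]$, a *center* $c\in\kappa\mathbb Z^m$ and *heights* $\mu\in\mathbb R^m$. We define functions $F_j$ of a state $z$ and $G_j$ of a guide $w$. Start with $F_0=-\frac12$ and $G_0=0$, and for $j=1,\dots,m$ put

$$
\begin{aligned}
a_j&=T_s(z_j-c_j), & r_j&=(q_jF_{j-1}-\mu_j)_+, & F_j&=a_j^2+r_j^2-\tfrac12,\\
\hat a_j&=T_1(w_j-c_j), & \hat r_j&=(q_jG_{j-1}+\mu_j)_+, & G_j&=\hat a_j^2+\hat r_j^2 .
\end{aligned}
$$

Write $E_j=F_j+G_j$ and $E=E_m$. The inequality $E\le0$ will express that $z$ is close to $w$.

Level $j$ magnifies the value of the slower levels by $q_j$ and treats it as one more coordinate. These functions are continuously differentiable. The factors $q_j$ telescope in the chain rule, giving

$$
\frac{\partial E}{\partial z_j}=\frac{v_m}{v_j}P_j,\quad
\frac{\partial E}{\partial w_j}=\frac{v_m}{v_j}\hat P_j,\qquad
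P_j=2a_j\prod_{l=j+1}^m2r_l,\quad \hat P_j=2\hat a_j\prod_{l=j+1}^m2\hat r_l. \tag{2}
$$

Thus the motion of each variable is measured against its own speed.

The magnified values range over an interval whose length grows with $q_j$, so a bounded grid of heights cannot cover them. We keep only the heights near the least value in each cell of each region of interest.

Let $\mathcal W$ be a finite family of subsets of $B$, to be chosen in Section 7. Let $\Gamma=\kappa\mathbb Z^m\cap[-4,L+4]^m$. Let $\mathcal H_0$ contain the empty tuple, and let $\mathcal H_j$ consist of all tuples

$$(\mu,\,0)\qquad\text{and}\qquad\big(\mu,\ \beta-q_j\inf_CG_{j-1}\big).$$

Here $\mu\in\mathcal H_{j-1}$ and $\beta\in\kappa\mathbb Z\cap[0,3]$. The set $C$ is any nonempty intersection of a cell with a member of $\mathcal W$, and $G_{j-1}$ is formed with $\mu$ and any $c\in\Gamma$. Put $\mathcal H=\mathcal H_m$. Then

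$$|\mathcal H|\le\big(1+(3/\kappa+1)\,K\,|\mathcal W|\,|\Gamma|\big)^n. \tag{3}$$

**Definition 5 (Thickening).** A *configuration* is a tuple $(z,w,s,c,\mu)$ in which $z$ and $w$ agree, $s\in[1,\bar s]$, $c\in\kappa\mathbb Z^m$ and $\mu\in\mathcal H$. It is *valid* if $E\le0$. Write $z\sim_sw$ if some $c,\mu$ make $(z,w,s,c,\mu)$ a valid configuration. For any $W\subseteq\mathbb R^n$, put

$$A_sW=\{z: z\sim_sw\text{ for some }w\in W\}.$$

The operator $A_s$ preserves unions and grows with $s$.

**Lemma 4 (Distance and assignments).**

1. *In a configuration with $E\le3$, we have $|a_j|,|\hat a_j|,r_j,\hat r_j\le2$, $\ |a_j|+|\hat a_j|\le3$ and $r_j+\hat r_j\le3$ for all $j$. Hence $|z-w|\le s+4$.*
2. *If $z$ and $w$ agree and $|z-w|\le s-1$, then $z\sim_sw$. In particular, $W\subseteq A_sW$.*
3. *If $z\sim_sw$, then $z[j\mapsto a]\sim_sw[j\mapsto a]$ for every $j$ and every real $a$.*

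**Lemma 5 (Bounded format).** *For every $W\subseteq B$, the set $\{(z,s):z\in A_sW\}$ has format $N_0=6^nK\,|\Gamma|\,|\mathcal H|$.*

### 6.3 Steering the Guide

Call a configuration *slack* if $E\le-\kappa$. Call it *aligned* if

$$\|P+\hat P\|_1<\delta/16\qquad\text{and}\qquad\|\hat P\|_2>1/2 .$$

In an aligned configuration, moving $z$ and $w$ with the same velocity barely changes $E$, while a disturbance of $w$ can decrease it. The next lemma is the central step. Its constants do not depend on the ratios $q_j$.

**Lemma 6 (Alignment).** *Let $W\in\mathcal W$, and let $(z,w,s,c,\mu)$ be valid with $w\in W$. Either it is aligned, or there is a slack configuration $(z,w',s,c',\mu')$ with $w'\in W$.*

It follows that thickened regions attract exact solutions. The rates $\sigma$ and $\varepsilon$ below may depend on $p$, $B$ and $\theta$. This is harmless, because they enter the templates only as real coefficients.

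**Lemma 7 (Flows).** *There is $\sigma>0$ with the following property. Let $W\in\mathcal W$, and let $z$ solve an ODE of $\alpha$ on $[0,t_1]$ with $z(0)\in A_sW$. Assume:*

$(\ast)$ *If a disturbed trajectory $w$ of this ODE on a subinterval starts in $W$ and satisfies $z(t)\sim_sw(t)$ throughout, then it stays in $W$.*

*Then $z(t)\in A_{\max(1,\,s-\sigma t)}W$ for all $t\in[0,t_1]$.*

**Lemma 8 (Ticks).** *There is $\varepsilon\in(0,1]$ such that $A_s(U^\theta)\subseteq A_{s-\varepsilon}U$ for all $U\in\mathcal W$ and $s\in[2,\bar s]$.*

## 7 Completeness

### 7.1 Checkpoints

The number of iterations that Angel needs has no bound uniform in $p$, so a variant cannot record every stage of her fixpoint. It suffices to record the stages at which a new cell is reached.

**Lemma 9 (Checkpoints).** *Let $X$ be any set.*

1. *For an Angel ODE with target $X$, there are sets $\emptyset=U_1\subseteq\dots\subseteq U_{k+1}=\bigcup_\tau W_\tau$ with $k\le K$ and the following properties. A disturbed trajectory that starts in $U_i$ and avoids $X$ stays in $U_i$. Every point of $U_{i+1}$ agrees with, and is within distance $2$ of, some point of $U_i\cup X$.*
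2. *For an Angel loop $g^*$, let $\Phi(Z)=B\cap(X\cup[\![g]\!](Z^\theta))$. There are sets $\emptyset=U_1\subseteq\dots\subseteq U_{k+1}=[\![g^*]\!]X$ with $k\le K$ such that $U_i\subseteq\Phi(U_i)$ and every point of $U_{i+1}$ shares a cell with a point of $\Phi(U_i)$.*

The checkpoints depend on the cells but not on $\mathcal H$, so we can use them to choose $\mathcal W$. Define a family $\mathcal W(b,X)$ of subsets of $B$ recursively.

| Shape of $b$ | $\mathcal W(b,X)$ |
|---|---|
| discrete atom | empty |
| Demon's ODE | the single set $Q^+\cap[\![b]\!]X$ |
| Angel's ODE | its checkpoints |
| $g\cup h$ or $g\cap h$ | $\mathcal W(g,X)\cup\mathcal W(h,X)$ |
| $g;h$ | $\mathcal W(g,[\![h]\!]X)\cup\mathcal W(h,X)$ |
| $g^\times$ | $\mathcal W(g,[\![b]\!]X)$ |
| $g^*$ | its checkpoints $U_i$ and the members of all $\mathcal W(g,U_i^\theta)$ |

Put $\mathcal W=\bigcup_b\mathcal W(b,M(b^+))$. Structural induction gives $|\mathcal W(b,X)|\le(2K+2)^{|b|}$, and so

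$$|\mathcal W|\le|\alpha|\,(2K+2)^{|\alpha|}. \tag{4}$$

### 7.2 Simulation

Let $s_b$ be $8$ plus $6$ times the nesting depth of Angel loops in $b$. Then $s_b\le\bar s$.

**Lemma 10 (Thickening commutes with games).** *Let $N\ge2(K+1)N_0$. If $\mathcal W(b,X)\subseteq\mathcal W$ and $s\in[s_b,\bar s]$, then*

$$A_s\,[\![b]\!]X\ \subseteq\ \langle b\rangle_N\,A_sX .$$

Theorem 2 follows because the bounds (3) and (4) do not involve $p$, $B$ or $\theta$.

## 8 Limits of Uniform Completeness

One might hope to compete with a less disturbed game. The two most natural attempts fail, regardless of the algorithm.

**Proposition 11 (Weaker disturbances do not suffice).** *Change Definition 2 in one of the following ways.*

1. *Bound the flow error by $\delta|f_j(w)|$ in place of $\delta v_j$.*
2. *Let assignments read the state exactly.*

*In each case there is a game with two variables, one parameter and a fixed box such that, for every $\delta\le1/4$, no inductive subvalue map in $\mathcal P_{\mathbb R}$ for its goal contains the modified robust envelope at all parameter values.*

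## 9 Related Work

The closest work either guarantees success for a fixed system or handles symbolic parameters without such a guarantee.

- *Control envelope synthesis.* CESAR [11] treats a time-triggered pattern by refinement. Subvalue maps and the framework that we instantiate are due to [12]. Later work supplies invariants with language models [10]. These methods are sound and practical on their benchmarks, but have no general completeness guarantee for quantifier-free envelopes.
- *Robust completeness.* Recovering decidability from disturbances is an established idea, developed by Fränzle [6] among others. Ratschan proves quasi-decidability of safety for nonlinear hybrid systems [19] and a converse theorem for barrier certificates [20]. Liu gives robustly complete abstractions for temporal logic synthesis [15]. Their certificates depend on the given system and an absolute margin. The additional content of Theorem 2 is a size bound, and hence one formula, across unbounded parameters and time scale ratios.
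- *Approximate decision and proof.* The $\delta$-decision procedures of [7] require bounded quantifiers, whereas the parameters in Corollary 3 are unbounded. Complete axiomatizations are known for robust hybrid system reachability [1] and robust ODE safety on bounded horizons [17]. They use topological robustness without a fixed margin, so our result does not subsume them. They do not address game envelopes.
- *Templates.* Finding invariants and controllers by solving for template coefficients is standard [9, 21], and is complete for ODE invariants of a given template [14]. Definition 4 follows this method. Theorem 2 supplies a template size that is known in advance to suffice.
- *Guides and quadratic bases.* Steering an auxiliary state comes from the control with a guide of Krasovskii and Subbotin [13]. Approximation by minima of shifted quadratics is familiar from max-plus methods [2]. To our knowledge, the nested construction with heights taken from cellwise infima, and Lemma 6, are new.
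- *Singular perturbations.* The magnified levels play a role similar to the correctors in Evans's perturbed test functions [5]. Limits of games with fast and slow variables are usually obtained under ergodicity assumptions on the fast dynamics [3]. We identify no limit game and need no such assumption.

## 10 Conclusion and Future Work

For every polynomial dGL game and every tolerance, one computable quantifier-free control envelope is sound for the exact game and contains the robust envelopes of all parameter values and all boxes. The reason is that separating time scales changes the coefficients of the necessary invariants and variants while their size stays bounded.

We leave open whether the tick can be removed, and whether each ODE can be disturbed relative to its own speeds. Another direction is to use the nested functions of Section 6 directly as templates in an implementation.

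## References

1. N. Abou El Wafa and A. Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.
2. M. Akian, S. Gaubert and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.* 47(2), 2008.
3. O. Alvarez and M. Bardi. Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations. *Mem. Amer. Math. Soc.* 204(960), 2010.
4. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
5. L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111, 1989.
6. M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. *CSL*, 1999.
7. S. Gao, J. Avigad and E. M. Clarke. Delta-decidability over the reals. *LICS*, 2012.
8. K. Ghorbal and A. Sogokon. Characterizing positively invariant sets: inductive and topological methods. arXiv:2009.09797.
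9. S. Gulwani and A. Tiwari. Constraint-based approach for analysis of hybrid systems. *CAV*, 2008.
10. A. Kabra, J. Laurent, R. Martins, S. Mitsch and A. Platzer. LLM-powered automatic theorem proving and synthesis for hybrid systems and games. arXiv:2603.00737, 2026.
11. A. Kabra, J. Laurent, S. Mitsch and A. Platzer. CESAR: control envelope synthesis via angelic refinements. *TACAS*, 2024.
12. A. Kabra, J. Laurent, S. Mitsch and A. Platzer. Hybrid game control envelope synthesis. arXiv:2508.05997, 2025.
13. N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems.* Springer, 1988.
14. Jiang Liu, N. Zhan and H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. *EMSOFT*, 2011.
15. Jun Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. *HSCC*, 2017.
16. A. Platzer. Differential game logic. *ACM Trans. Comput. Log.* 17(1), 2015.
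17. A. Platzer and L. Qian. Differential equation inductive robustness axiomatization. arXiv:2606.18685, 2026.
18. A. Platzer and Y. K. Tan. Differential equation invariance axiomatization. *J. ACM* 67(1), 2020.
19. S. Ratschan. Safety verification of non-linear hybrid systems is quasi-decidable. *Formal Methods Syst. Des.* 44(1), 2014.
20. S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Automat. Control* 63(8), 2018.
21. T. Sturm and A. Tiwari. Verification and synthesis using real quantifier elimination. *ISSAC*, 2011.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

By structural induction, $\langle b\rangle_NY$ is monotone in $Y$. For Angel's ODE, note that enlarging $Y$ shrinks the domain in which invariance is required.

*Computability.* We show by induction that if $Y$ is defined by a formula with any finite list of parameters, then one can compute a formula for $\langle b\rangle_NY$.

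The sets of format $N$ are exactly the instances of one formula, whose additional parameters give the coefficients and select strict or weak inequalities. Each union in Definition 4 is an existential quantifier over these parameters. The side conditions for ODEs are first-order by Fact 2, since boundedness, closure and interior are first-order too. For loops, apply the induction hypothesis to the body, with the template parameters and $t$ added to the parameter list. The other cases are immediate. Quantifier elimination gives a $\mathcal P_{\mathbb R}$ formula.

*Inductiveness.* Fix $p$. Let $S_{b,Y}$ be the map that Definition 4 produces for the game $b$ and an arbitrary goal $Y$. It grows pointwise with $Y$. We show by induction on $b$ that it is inductive for all $Y$. Only the condition at $b$ itself needs checking.

The condition is immediate for discrete atoms, sequencing, choices and Demon's ODE. For Demon's loop, monotonicity shows that the union $I^*$ of all admissible $I$ satisfies $I^*\subseteq Y\cap\langle g\rangle_NI^*$, as required.

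For Angel's ODE, points of $Q\cap Y$ win at once. Let $J$ be admissible and $x\in J_t$. Then $x\in Q$, so we may assume $x\notin Y$. Let $t^*$ be the supremum of the times up to which the solution $z$ from $x$ exists and avoids $Y$. Invariance gives $z(r)\in J_{t-r}$ for $r<t^*$. Hence $t^*\le t$, and the solution stays in a compact subset of the interior of $Q$ until then. It therefore extends slightly beyond $t^*$ inside $Q$. By the definition of $t^*$, this extension meets $Y$.

For Angel's loop $b=g^*$, write $S=S_{b,Y}$. From $Y$ she exits. For admissible $J$, we show $J_t\subseteq\langle b{\downarrow}S\rangle Y$ by induction on $\lceil t\rceil$. The slice is empty for $t\le0$. A point of $J_t\setminus Y$ lies in $\langle g\rangle_NJ_{t-1}$. By the structural induction hypothesis and Fact 1, Angel can force $J_{t-1}$ in $g{\downarrow}S_{g,J_{t-1}}$. Since $J_{t-1}\subseteq S(b)$, the map $S_{g,J_{t-1}}$ is pointwise contained in $S_{g,S(b)}$. So she may enter the body under $S$, and the same play passes all tests of $S$. ∎

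### A.2 Proofs of Lemmas 4 and 5

*Lemma 4(1).* We have

$$a_j^2+\hat a_j^2+r_j^2+\hat r_j^2=E_j+\tfrac12. \tag{5}$$

If $E_j\le3$, each of the four quantities has absolute value at most $2$, and any two absolute values sum to at most $\sqrt7<3$. Moreover,

$$E_{j-1}\le(q_jE_{j-1})_+\le r_j+\hat r_j\le3 .$$

Downward induction gives the bounds. Finally, $|z_j-w_j|\le s+1+|a_j|+|\hat a_j|$ for $j\le m$, and $|z_j-w_j|\le\kappa$ for $j>m$.

*Lemma 4(2).* Take $\mu=0\in\mathcal H$ and each $c_j$ within $\kappa$ of $w_j$. All $a_j,\hat a_j,r_j,\hat r_j$ vanish, so $E=-\frac12$.

*Lemma 4(3).* For $j>m$, the new points agree and $E$ is unchanged. For $j\le m$, replace $c_j$ by a grid point within $\kappa$ of $a$, and keep all other centers and all heights. Then $a_j=\hat a_j=0$. Since $E$ is nondecreasing in $a_j^2$ and $\hat a_j^2$, it does not increase. ∎

*Lemma 5.* A valid configuration with $w\in B$ has $|w_j-c_j|\le3$, so $c\in\Gamma$. Fix $c\in\Gamma$, $\mu\in\mathcal H$ and the grid intervals of the coordinates $j>m$. There are at most $K|\Gamma||\mathcal H|$ relevant choices. Let $W'$ be the part of $W$ in these intervals.

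If $W'$ is nonempty, this choice contributes the points $z$ in the same intervals with $F_m\le-\inf_{W'}G_m$. The inequality is strict if the infimum is not attained. As a function of $(z,s)$, $F_m$ is polynomial of degree at most $2^n$ on each of at most $6^n$ pieces. Each piece is described by at most $3n$ inequalities of no larger degree. The resulting conjunctions have at most $5n+3\le N_0$ inequalities. ∎

### A.3 Proof of Lemma 6

If $m=0$, then $E=-\frac12$, nothing moves, and $\sim_s$ does not depend on $s$. Lemmas 6–8 are then trivial, so their proofs assume $m\ge1$.

If the given configuration is slack, we are done. Assume $-\kappa<E\le0$. Put

$$d_j=(|z_j-w_j|-s-1)_+,\qquad y_j=(q_jE_{j-1})_+ .$$

Then $d_j\le|a_j-\hat a_j|\le3$ and $y_j\le r_j+\hat r_j\le3$. Define the *waste* $\omega_j$ by

$$E_j=\tfrac12(d_j^2+y_j^2)-\tfrac12+\omega_j. \tag{6}$$

By (5), $\omega_j=(a_j^2+\hat a_j^2-\frac12d_j^2)+(r_j^2+\hat r_j^2-\frac12y_j^2)$. By the parallelogram identity, the first bracket is at least $\frac12(a_j+\hat a_j)^2$ and the second is at least $\frac12(r_j-\hat r_j)^2$. Hence

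$$\omega_j\ge\tfrac12(a_j+\hat a_j)^2+\tfrac12(r_j-\hat r_j)^2,\qquad
r_j^2+\hat r_j^2\le\tfrac12y_j^2+\omega_j. \tag{7}$$

Let $C$ be the intersection of $W$ with the cell of $w$. We first show that any level can be rebuilt with little waste if the guide may move within $C$.

**Extension step.** Suppose that centers $c'_1,\dots,c'_{l-1}\in\kappa\mathbb Z\cap[-4,L+4]$ and heights $(\mu'_1,\dots,\mu'_{l-1})\in\mathcal H_{l-1}$ have been chosen. Mark the resulting functions with primes, and put

$$E'_i=F'_i(z)+\inf_CG'_i,\qquad y'=(q_lE'_{l-1})_+ .$$

We claim that if $y'\le3$, the choice can be extended to level $l$ so that

$$E'_l\le\tfrac12(d_l^2+y'^2)-\tfrac12+18\kappa. \tag{8}$$

Between $w_l$ and $z_l$ there is a point within $1+d_l/2$ of $w_l$ and within $s+d_l/2$ of $z_l$. Let $c'_l$ be a grid point within $\kappa$ of it. Then $c'_l\in[-4,L+4]$. We have $|a'_l|\le d_l/2+\kappa$, and $|\hat a'_l|\le d_l/2+2\kappa$ everywhere on $C$. Therefore $(a'_l)^2+(\hat a'_l)^2\le\frac12d_l^2+14\kappa$ on $C$.

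Choose $\beta\in\kappa\mathbb Z$ with $y'/2\le\beta<y'/2+\kappa$, and put $\mu'_l=\beta-q_l\inf_CG'_{l-1}$. The extended tuple belongs to $\mathcal H_l$. Now

$$r'_l=(q_lE'_{l-1}-\beta)_+\le y'/2,\qquad\inf_C\hat r'_l=\beta .$$

So $(r'_l)^2+\inf_C(\hat r'_l)^2\le\frac12y'^2+4\kappa$. Adding the two estimates proves (8).

Now let $j_0$ be the largest index with $y_{j_0}<\eta$. It exists because $y_1=0$.

**Case 1: $\omega_j\ge\eta^2$ for some $j\ge j_0$.** Keep the given centers and heights below level $j$, and apply the extension step at levels $j,\dots,m$. Put $\gamma_l=(\eta/4)^{l-j+2}$, so that $18\kappa\le\gamma_l\le\eta$. We show by induction that the step applies and that $E'_l\le E_l-\gamma_l$.

Since $w\in C$, we have $E'_{j-1}\le E_{j-1}$, so $y'\le y_j\le3$ at level $j$. By (6) and (8),

$$E'_j\le E_j-\eta^2+18\kappa\le E_j-\gamma_j .$$

For $l>j$ we have $y_l\ge\eta\ge\gamma_{l-1}$. As $q_l\ge1$, the induction hypothesis gives $y'\le y_l-\gamma_{l-1}$. Hence $y'\le 3$ and $y'^2\le y_l^2-\eta\gamma_{l-1}$. By (6) and (8),

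$$E'_l\le E_l-\tfrac12\eta\gamma_{l-1}+18\kappa=E_l-2\gamma_l+18\kappa\le E_l-\gamma_l .$$

Thus $E'_m\le-18\kappa$. A point $w'\in C$ that nearly attains the infimum gives a slack configuration. It agrees with $z$ because it shares a cell with $w$.

**Case 2: $\omega_j<\eta^2$ for all $j\ge j_0$.** We show that the given configuration is aligned. By (7),

$$|a_j+\hat a_j|,\ |r_j-\hat r_j|\le\sqrt2\,\eta\quad(j\ge j_0),\qquad r_{j_0}^2+\hat r_{j_0}^2\le\tfrac32\eta^2. \tag{9}$$

Each of $P_j,\hat P_j$ is a product of at most $n$ factors of absolute value at most $4$. For $j<j_0$, one factor is $2r_{j_0}$ or $2\hat r_{j_0}$, so $|P_j|,|\hat P_j|\le4^n\eta$. For $j\ge j_0$, corresponding factors of $P_j$ and $-\hat P_j$ differ by at most $4\eta$, so $|P_j+\hat P_j|\le n4^n\eta$. Therefore

$$\|P+\hat P\|_1\le2n^24^n\eta=\delta/32 .$$

For $j\ge j_0$ we have $E_j>-\kappa$. This is our assumption when $j=m$, and it follows from $y_{j+1}>0$ otherwise. By (9), both $a_j^2-\hat a_j^2$ and $r_j^2-\hat r_j^2$ are at most $6\eta$. With (5), this gives

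$$4\hat a_j^2+4\hat r_j^2\ge1-2\kappa-24\eta\ge1-26\eta .$$

Put $\pi_{j_0}=4\hat a_{j_0}^2$ and $\pi_j=4\hat a_j^2+4\hat r_j^2\,\pi_{j-1}$ for $j>j_0$. Then $\pi_{j_0}\ge1-32\eta$ by (9), and $\pi_j\ge(1-26\eta)\min(1,\pi_{j-1})$. Hence

$$\|\hat P\|_2^2\ge\pi_m\ge(1-32\eta)^n\ge1-32n\eta>\tfrac14 .\qquad∎$$

### A.4 Proofs of Lemmas 7 and 8

For fixed $c$ and $\mu$, formula (2) gives

$$\dot E=v_m\sum_{j\le m}\frac{P_j\dot z_j+\hat P_j\dot w_j}{v_j}+\dot s\,\partial_sE. \tag{10}$$

Also $\partial_sE=-\sum_j|\partial E/\partial z_j|$. So whenever $E\le3$, Lemma 4 gives

$$|P_j|,|\hat P_j|\le4^n,\qquad|\partial_sE|\le H:=n4^nv_m/v_1 .$$

*Lemma 7.* Put $\sigma=\delta v_m/(8H)$ and $s(t)=\max(1,s-\sigma t)$. We maintain a valid configuration $(z(t),w(t),s(t),c,\mu)$ with $w(t)\in W$. One exists at time $0$. We proceed in phases, during which $c$, $\mu$ and the coordinates $j>m$ are constant.

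- If the configuration is aligned, *steer* until it ceases to be aligned:
$$\dot w_j=f_j(z)-\frac\delta2\,v_j\,\frac{\hat P_j}{\|\hat P\|_2}.$$
Alignment is an open condition, and the right-hand side is locally Lipschitz in $w$ where it holds. It is also bounded on $[0,t_1]$, so the solution extends to the end of the phase.
- Otherwise, use Lemma 6 to pass to a slack configuration. Then *coast* with $\dot w_j=f_j(z)$ for time $\kappa/C_0$, where $C_0=n4^{n+1}v_m+\sigma H$.

Consider a phase for as long as $E<3$ and $w$ is at distance less than $1$ from $B$. By Lemma 4, (1) applies, so $w$ is a disturbed trajectory. While steering, (10) gives

$$\dot E\le v_m\Big(2\|P+\hat P\|_1-\frac\delta2\|\hat P\|_2\Big)+\sigma H\le v_m\Big(\frac\delta8-\frac\delta4\Big)+\frac{\delta v_m}8=0 .$$

While coasting, (10) gives $\dot E\le C_0$, and $E$ starts at or below $-\kappa$.

In both cases $E\le0$, so $z\sim_sw$, and $(\ast)$ gives $w\in W\subseteq B$. By continuity, the two provisos on $E$ and $w$ therefore hold for the entire phase. Every steering phase reaches $t_1$ or is followed by a coasting phase of fixed length. So finitely many phases cover $[0,t_1]$. ∎

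*Lemma 8.* Take a valid configuration with $w\in U^\theta$. Keep $z$ and $s$ fixed. Move the guide by $\dot w_j=-v_j\hat P_j/\|\hat P\|_2$ for as long as the configuration is aligned, up to time $\theta$. The guide stays in $U$, and (10) gives $\dot E\le-v_m/2$. If alignment fails, apply Lemma 6.

Either way, we obtain a configuration with guide in $U$ and $E\le-\min(\kappa,\theta v_m/2)$. It remains valid when $s$ is lowered by $\varepsilon=\min(\kappa,\theta v_m/2)/H$. ∎

### A.5 Proof of Lemma 9

*Part 1.* The sets $W_\tau$ lie in $B\cap Q^-$, increase with $\tau$, and are empty for $\tau\le0$. By concatenation, a disturbed trajectory of duration $t$ that starts in $W_\tau$ and avoids $X$ ends in $W_{\tau-t}$.

For each cell that meets some $W_\tau$, take the infimum of these $\tau$. List the distinct infima as $\tau_1<\dots<\tau_k$, and put $\tau_{k+1}=\infty$ and $U_i=\bigcup_{\tau<\tau_i}W_\tau$. Only the last assertion remains to be checked.

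Let $x\in U_{i+1}$. The infimum for its cell is at most $\tau_i$. Choose $\Delta>0$ with $2\Delta v_j\le1$ for all $j$, and choose $x'\in W_{\tau_i+\Delta/2}$ in this cell. By (1), the exact solution from $x'$ exists for time $\Delta$ and moves at most distance $1$. Its coordinates $j>m$ are constant. It either meets $X$ or ends in $W_{\tau_i-\Delta/2}\subseteq U_i$.

*Part 2.* Let $Z_\xi=\Phi(\bigcup_{\zeta<\xi}Z_\zeta)$ be the increasing ordinal stages of the least fixpoint. Let $\xi_1<\dots<\xi_k$ be the stages at which some cell is met for the first time. Put $U_i=\bigcup_{\zeta<\xi_i}Z_\zeta$ for $i\le k$, and let $U_{k+1}$ be the fixpoint.

Then $U_1=\emptyset$, and $U_i\subseteq Z_{\xi_i}=\Phi(U_i)$ for $i\le k$. A cell that meets $U_{i+1}$ was first met at a stage at most $\xi_i$, so it meets $\Phi(U_i)$. ∎

### A.6 Proof of Lemma 10

We use induction on $b$, for all $X$ and $s$ at once. Write $Y=A_sX$. By Lemma 4(1), points related by $\sim_s$ are readings of each other.

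*Discrete atoms.* Let $z\sim_sw$ with $w\in[\![b]\!]X$.

- For $x_j:=e$, use $z$ as the reading of $w$. Then $w[j\mapsto e(z)]\in X$, and Lemma 4(3) gives $z[j\mapsto e(z)]\in Y$.
- For free assignments, assign the same value in $z$ and $w$ and use Lemma 4(3).
- For $?Q$, we have $w\in Q^-\cap X$, so $z\in Q\cap Y$.
- For $!Q$, if $z\in Q$ then $w\in Q^+$. So $w\in X$ and $z\in Y$.

*Sequencing and choices.* These follow from the induction hypothesis, monotonicity, and the fact that $A_s$ preserves unions.

*Demon's loop.* The set $W=[\![b]\!]X$ lies in $B\cap X\cap[\![g]\!]W$. By Lemma 5, $I=A_sW$ has format $N$. By the induction hypothesis, $I\subseteq Y\cap\langle g\rangle_NI$. So $I\subseteq\langle b\rangle_NY$.

*Demon's ODE.* Let $W=Q^+\cap[\![b]\!]X$, which belongs to $\mathcal W$. Trajectories of duration zero show $W\subseteq X\cap B$. So $I=A_sW$ has format $N$ and lies in $Y$.

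Let $z$ be an exact solution that starts in $I$ and lies in $Q$. Any disturbed trajectory related to it by $\sim_s$ lies in $Q^+$. If that trajectory starts in $W$, then it stays in $W$ by concatenation. Thus $(\ast)$ holds, and Lemma 7 shows that $I$ is invariant in $Q$.

Finally, a point of $Q\cap A_s[\![b]\!]X$ has its guide in $Q^+$, so it lies in $I$. Hence $A_s[\![b]\!]X\subseteq Q^c\cup I\subseteq\langle b\rangle_NY$.

*Angel's ODE.* We have $A_s(X\cap Q^-)\subseteq Y\cap Q$, so it remains to cover $A_sU_{k+1}$. Put $\ell=(s-1)/\sigma$ and

$$J_t=A_{1+\sigma(t-(i-1)\ell)}\,U_{i+1}\qquad\text{for }(i-1)\ell<t\le i\ell,\quad1\le i\le k .$$

Let all other slices be empty. By Lemma 5, $J$ is a variant of format $N$. Its support is $A_sU_{k+1}$, which lies within distance $D$ of $B\cap Q^-$. The closure of the support is therefore a compact subset of the interior of $Q$.

To check invariance, let $z$ be an exact solution that starts in $J_t$ and avoids $Y$, with $t$ in the $i$-th interval. A disturbed trajectory related to $z$ at any thickness at most $s$ avoids $X$, since otherwise $z$ would meet $A_sX=Y$. By Lemma 9, $(\ast)$ holds for $U_{i+1}$.

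By Lemma 7, the pair $(z,t)$ stays in $J$ while $t$ decreases toward $(i-1)\ell$. If $t$ reaches that value, then $z\in A_1U_{i+1}$. By Lemmas 4(1) and 9, $z$ agrees with and is within distance $5+2$ of a point of $U_i\cup X$. Since $s\ge8$, Lemma 4(2) gives $z\in A_sU_i\cup Y$. As $z\notin Y$, we get $z\in A_sU_i=J_{(i-1)\ell}$. For $i=1$ this set is empty, so the solution cannot last that long. Otherwise we repeat the argument on the next interval. Thus $J$ is invariant in $Y^c\times\mathbb R$.

*Angel's loop.* Let $V_i=\Phi(U_i)$ for $1\le i\le k+1$. Then $V_i\subseteq B$ and $V_{k+1}=[\![b]\!]X$. Define

$$J_t=\bigcup\big\{A_{s'}V_i\ :\ 1\le i\le k+1,\ \ s_g\le s'\le s,\ \ i\bar s+s'\le\varepsilon t\big\}.$$

The contribution of $i$ is empty if $\varepsilon t-i\bar s<s_g$, and is $A_{\min(s,\,\varepsilon t-i\bar s)}V_i$ otherwise. By Lemma 5, $J$ is a variant of format $2(K+1)N_0$. Its support contains $A_s[\![b]\!]X$.

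Let $(i,s')$ contribute to $J_t$. The induction hypothesis and Lemma 8 give

$$A_{s'}V_i\subseteq Y\cup A_{s'}[\![g]\!](U_i^\theta)\subseteq Y\cup\langle g\rangle_NA_{s'}(U_i^\theta)\subseteq Y\cup\langle g\rangle_NA_{s'-\varepsilon}U_i .$$

It remains to show $A_{s'-\varepsilon}U_i\subseteq J_{t-1}$. This is trivial for $i=1$. If $s'-\varepsilon\ge s_g$, it holds because $U_i\subseteq V_i$ and the pair $(i,s'-\varepsilon)$ contributes to $J_{t-1}$.

Otherwise, by Lemmas 4(1) and 9, every point of $A_{s'-\varepsilon}U_i$ agrees with and is within distance $s_g+5$ of a point of $V_{i-1}$. By Lemma 4(2), it lies in $A_{s_g+6}V_{i-1}$. This set contributes to $J_{t-1}$, because $s_g+6=s_b\le s$ and

$$(i-1)\bar s+s_g+6\le i\bar s+s'-1\le\varepsilon(t-1).$$

Thus $J_t\subseteq Y\cup\langle g\rangle_NJ_{t-1}$ for all $t$. ∎

### A.7 Proofs of Theorem 2 and Corollary 3

Combine (3), (4) and $|\Gamma|\le((L+8)/\kappa+1)^n$. This gives a computable upper bound $N$ for $2(K+1)N_0$ that depends only on $n$, $|\alpha|$, the degree and $\delta$. For fixed $\alpha$, both $L$ and $1/\kappa$ are polynomially bounded in $1/\delta$, and hence so is $N$.

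Now fix any $p$, $B$ and $\theta$, and carry out Sections 6 and 7. We show $A_{\bar s}M(b)\subseteq S_N(b)$ by induction on the number of successor steps from $b$ to $\mathsf{end}$. At $\mathsf{end}$, we have $A_{\bar s}(\phi^-)\subseteq\phi$ because related points are readings of each other. At a subgame $b$, Lemma 10 gives

$$A_{\bar s}M(b)=A_{\bar s}[\![b]\!]M(b^+)\subseteq\langle b\rangle_NA_{\bar s}M(b^+)\subseteq\langle b\rangle_NS_N(b^+)=S_N(b).$$

Since $M(b)\subseteq A_{\bar s}M(b)$, Theorem 2 follows. ∎

For Corollary 3, compute $S_N$ and decide $\forall x,p\,(\mathit{Init}\to S_N(\alpha))$. If it holds, Theorem 1 and Fact 1 give the first outcome. Otherwise compute a real algebraic counterexample. By Theorem 2, it lies outside $M_{\delta,p,B,\theta}(\alpha)$ for every $B$ and $\theta$. ∎

### A.8 Proof of Proposition 11

Both games use variables $(x,y)$, the box $[0,2]\times[0,4]$ and the goal $x\le1$. We consider $p\in(0,1]$ and initial states $(x_0,0)$ with $x_0>0$. For $\delta\le1/4$, every state with $x\le\frac12$ lies in $\phi^-$, and $(y\le1)^+$ implies $y\le2$.

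For the first change, take

$$\{x'=x,\ y'=p\ \&\ y\le1\}^d .$$

A disturbed trajectory within the relaxed domain lasts at most $8/(3p)$ and satisfies $0\le\dot x\le\frac54x$. So $x_0=\frac12e^{-4/p}$ wins the disturbed game. Winning the exact game requires $x_0\le e^{-1/p}$.

For the second change, take

$$\big(!(y\le1);\ x:=2x;\ y:=y+p\big)^\times .$$

In the disturbed game, Demon completes at most $2/p+1$ iterations, and $y$ stays at most $3$. So $x_0=2^{-2/p-2}$ wins. In the exact game, he can complete more than $1/p$ iterations, so winning requires $x_0\le2^{-1/p}$.

In either case, suppose that a map $S$ as in the statement exists. By Fact 1, the function

$$p\mapsto\sup\{x_0:(x_0,0,p)\models S(\alpha)\}$$

is positive and at most $2^{-1/p}$ on $(0,1]$. It is also semialgebraic. A positive semialgebraic function is bounded below by a power of $p$ near $0$ [4, §2.6], which is a contradiction. ∎
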